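# The Price of Consistent Memorization: An Exact Law for Noisy Labels on Product Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that fit noisy labels tend to change their predictions when the mislabeled inputs are augmented. We determine how much information any learner must retain to avoid this. In our model, inputs have $d$ i.i.d. nuisance features from a finite alphabet, augmentation perturbs them independently and preserves the class, the noise is class-conditional, and the sample size satisfies $d^{\ell-1}+\log d\ll n\ll d^{\ell}$ for a fixed integer $\ell$.

As $d\to\infty$, the trade-off between retained information, test error and error on augmented training examples is exactly that of a Gaussian problem with correlation $\rho^\ell$. Here $\rho\in(0,1)$ is the maximal correlation of the augmentation. Thresholds of degree-$\ell$ polynomials attain the trade-off. In particular, reproducing the given labels on all but a small fraction $\delta$ of the views takes $(2\mathfrak g+o(1))(\rho^{-2\ell}-1)\log(1/\delta)$ nats per example, where $\mathfrak g$ is the Gini impurity of the noise.

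We apply this to exact risk minimization under symmetric noise, over finite classes that contain the ideal predictor. The generalized Jensen-Shannon loss with small label weight $\pi$ tolerates order $(\rho^{-2\ell}-1)\log(1/\pi)$ nats of capacity per example, and this order is sharp. Standard one-view losses can fall to chance level at a fixed capacity.

## 1 Introduction

A large model can fit wrong labels, and robust loss functions are one attempt to stop it. Englesson and Azizpour [1] observed that a network which fits label noise becomes *inconsistent*: its prediction on a mislabeled image changes under augmentation. They proposed the generalized Jensen-Shannon (GJS) loss, which penalizes this. They named the missing theory for its consistency term as the main limitation of their work. We study two questions that it raises.

Question I: *Is inconsistency around noisy labels an accident of training, or must every model pay to avoid it?*

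Question II: *How large a model can a consistency term keep from fitting noise?*

We answer both for inputs with i.i.d. finite-alphabet nuisance features, coordinatewise augmentation and class-conditional noise, in the limit $d^{\ell-1}+\log d\ll n\ll d^\ell$. We assume nothing about the architecture. Capacity is the mutual information between the training set and the model, which is at most the model's description length. Our contributions are:

- We find the exact set of attainable combinations of capacity, test behavior, and behavior on views of clean and mislabeled examples (Theorem 1). The feature distribution, the augmentation and the sample size enter only through the number $\rho^\ell$.
- We derive the price of consistent memorization, with the sharp leading constant (Theorem 2). It grows exponentially in $\ell$, an effect that the usual per-example information bounds cannot see.
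- We show that consistency on the training set bounds the generalization gap, even at many nats per example (Theorem 3). This gives the order of the capacity at which exact GJS minimization stops being robust, and separates GJS from one-view losses (Theorem 4).

## 2 A Law of Consistency

We first describe the model and define the trade-off. We then identify it with a Gaussian problem, evaluate it in two regimes, and apply it to loss functions. All proofs are in Appendix A. Logarithms are natural, $D$ is the Kullback-Leibler divergence, $e_k$ is a one-hot vector, and $\Phi$ is the normal distribution function.

### 2.1 Background & Motivation

**Data.** The true class $y\in[K]$ has probability $p_y>0$. The given label $\tilde y$ equals $k$ with probability $T_{yk}$, and $T_y$ denotes a row of $T$. The input is $x=(y,s)$. The nuisance part $s=(s(1),\dots,s(d))$ is independent of $(y,\tilde y)$, with i.i.d. coordinates of law $\mu$ on a finite alphabet. Classification is thus easy, and memorization is the only difficulty. Our lower bounds also cover models that see only a function of $(y,s)$, such as a rendered image. The noise rate and the Gini impurity are
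$$\eta=\sum_y p_y(1-T_{yy}),\qquad \mathfrak g=\sum_y p_y\big(1-\|T_y\|_2^2\big).$$

**Augmentation.** A view of $x$ is $\tilde x=(y,z)$, where each $z(t)$ is drawn independently from $s(t)$ through a fixed channel. The output space may be any standard Borel space. Let $(\mathsf s,\mathsf z)$ denote one coordinate pair. Its *maximal correlation* is
$$\rho=\max\big\{\|\mathbb E[\phi(\mathsf s)\mid \mathsf z]\|_2:\ \mathbb E\phi=0,\ \mathbb E\phi^2=1\big\}.$$
We assume $0<\rho<1$.

**Scaling.** Throughout, $K,p,T,\mu$, the channel and an integer $\ell\ge1$ are fixed, and $d\to\infty$ with
$$d^{\ell-1}+\log d=o(n),\qquad n=o(d^\ell).\tag{1}$$
Any other limit is taken after this one. We write
$$r=\rho^\ell,\qquad \sigma=\sqrt{1-r^2},\qquad \kappa=\sigma^2/r^2=\rho^{-2\ell}-1.$$

**Motivation.** Englesson and Azizpour measure how often an input and its view get the same prediction. For a classifier that fits its training labels, this is how often a view gets the given label. Their Figure 1 tracks this quantity on clean and on mislabeled examples, next to the validation accuracy. We ask which values these three quantities can take at a given capacity.

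### 2.2 Definitions

**Profiles.** A learner is a randomized map from the training set $\mathcal S=((x_i,\tilde y_i))_{i\le n}$ to a classifier $f$ on views. It may know the distribution. Let $u_f(x)\in\Delta^{K-1}$ be the law of $f(\tilde x)$ given $x$. The learner's *profile* $(m,v)$ is
$$m_y=\mathbb E\,u_f(y,s),\qquad v_{yk}=\mathbb E\big[u_f(x_i)\mid y_i=y,\ \tilde y_i=k\big].$$
Here $s$ is fresh, $i$ is uniform in $[n]$, and only pairs with $T_{yk}>0$ are included. The *test error* is $\sum_yp_y(1-m_y(y))$. The *view error* is $\sum_{y,k}p_yT_{yk}(1-v_{yk}(k))$.

A triple $(b,m,v)$ is **achievable** if some sequence of learners has $\limsup I(\mathcal S;f)/n\le b$ and profiles converging to $(m,v)$. A learner that chooses from a finite class $\mathcal F$ has $I(\mathcal S;f)\le\log|\mathcal F|$.

**Gaussian schemes.** Let $\gamma$ be the standard Gaussian measure, let $G\sim\gamma$, and put $U_rF(g)=\mathbb E F(rg+\sigma G)$. A *scheme* consists of a finite dimension $q$, maps $F_y:\mathbb R^q\to\{e_1,\dots,e_K\}$ that are constant on the cells of a finite polyhedral partition, and laws $Q_{yk}$ on $\mathbb R^q$. Its cost and profile are
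$$\sum_{y,k}p_yT_{yk}D(Q_{yk}\|\gamma),\qquad m_y=\int F_y\,d\gamma,\qquad v_{yk}=\int U_rF_y\,dQ_{yk}.$$
One can think of $g$ as a vector of scores. It is standard Gaussian on fresh inputs, and the learner pays to give it law $Q_{yk}$ on training inputs.

### 2.3 Consistency's Connection to Gaussian Noise

**Theorem 1.** *Under (1), the set of achievable triples is the closed convex hull of the triples $(b,m,v)$ for which some scheme has profile $(m,v)$ and cost at most $b$. For $K=2$, it is enough to use $q=1$ and maps $F_y$ with at most one threshold.*

The convex hull appears because a learner may choose between schemes at random. The theorem rests on two propositions. The first holds for any finite number $J$ of output values, with $u_f$ and $m_y$ defined as before.

**Proposition 1.** *Assume $d^{\ell-1}+\log d=o(n)$. Let $\Lambda_{yk}:\Delta^{J-1}\to\mathbb R$ be continuous, and let $\theta_y\in\mathbb R^J$. Every sequence of learners of $[J]$-valued maps satisfies*
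$$\limsup\Big\{\mathbb E\frac1n\sum_i\Lambda_{y_i\tilde y_i}(u_f(x_i))+\sum_yp_y\langle\theta_y,m_y\rangle-\frac{I(\mathcal S;f)}n\Big\}\le\sum_yp_y\Psi_y,$$
*where*
$$\Psi_y=\sup_F\Big\{\sum_kT_{yk}\log\mathbb E\,e^{\Lambda_{yk}(U_rF(G))}+\langle\theta_y,\mathbb EF(G)\rangle\Big\}.$$
*The supremum is over all finite $q$ and all polyhedral maps $F:\mathbb R^q\to\{e_1,\dots,e_J\}$.*

The exponent $\ell$ arises as follows. After augmentation, any classifier is close to a function of boundedly many coordinates and nearly independent Gaussian polynomials. The coordinates and the polynomials of degree below $\ell$ have $o(n)$ degrees of freedom, so they cannot adapt to the sample. Each remaining polynomial keeps correlation at most $\rho^\ell$ under augmentation.

**Proposition 2.** *Assume $n\to\infty$ and $n=o(d^\ell)$. For every scheme with finite cost $b$ and profile $(m,v)$, there are classes $\mathcal F_d$ with $\log|\mathcal F_d|\le(b+o(1))n$ such that:*

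1. *Each $f\in\mathcal F_d$ has the form $F_y(P_1(z),\dots,P_q(z))$, with polynomials of degree $\ell$.*
2. *Uniformly over $f\in\mathcal F_d$, we have $\mathbb E_su_f(y,s)\to m_y$.*
3. *With probability $1-o(1)$, some $f\in\mathcal F_d$ has, for all $(y,k)$, an average of $u_f(x_i)$ over $\{i:y_i=y,\tilde y_i=k\}$ within $o(1)$ of $v_{yk}$.*

A polynomial of degree at most $j$ means a sum of functions that each depend on at most $j$ coordinates.

### 2.4 The Price of Consistent Memorization

When $\eta>0$, let $\alpha=\eta^{-1}\sum_{y}\sum_{k\ne y}p_yT_{yk}v_{yk}(k)$. This is the probability that a view of a mislabeled example gets its given label.

**Theorem 2.** *Assume (1).*

*(a) As $\delta\to0$, the least $b$ achievable with view error at most $\delta$ is*
$$\big(2\mathfrak g+o(1)\big)\big(\rho^{-2\ell}-1\big)\log(1/\delta).$$

*(b) Let $\eta>0$. Every achievable triple with test error at most $\varepsilon\in(0,1)$ satisfies*
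$$\alpha\le\frac{\rho^{2\ell}\,b+1}{\eta\log(1/\varepsilon)}.$$
*Conversely, fix $\alpha_0\in(0,1)$ and let $\varepsilon\to0$. Then $\alpha\ge\alpha_0$ is achievable with $b=(1+o(1))\alpha_0\eta\rho^{-2\ell}\log(1/\varepsilon)$, while both the test error and the error on views of clean examples are at most $\varepsilon$.*

The noisy labels carry only $H(\tilde y\mid y)$ nats each. By (a), the price of fitting them consistently is unbounded as $\delta\to0$, and it is set by Gini impurity instead of entropy.

Part (b) answers Question I. An accurate classifier can be consistent on clean examples for free. At fixed capacity, if it fits the mislabeled examples, its consistency on them must tend to zero with its test error.

### 2.5 Noise Robustness

From here on, predictors take values in $\Delta^{K-1}$. For a one-view loss $\mathcal L(k,p)$, the training risk $\hat R_{\mathcal L}(f)$ averages $\mathcal L(\tilde y_i,f(\tilde x_i))$ over $i$ and over the augmentation. The risk $R_{\mathcal L}(f)$ is the same average for a fresh noisy example.

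**Theorem 3.** *Assume (1), and let $\mathcal L$ be continuous with values in $[0,1]$. Suppose that a sequence of learners has $\limsup I(\mathcal S;f)/n\le b$ and*
$$\limsup\ \mathbb E\frac1n\sum_i\|f(\tilde x_i)-f(\tilde x_i')\|_1^2\le\delta,$$
*where $\tilde x_i,\tilde x_i'$ are independent views of $x_i$. Then*
$$\limsup\big|\mathbb E[\hat R_{\mathcal L}(f)-R_{\mathcal L}(f)]\big|\le\frac{b}{\kappa\log(1/\delta)}+o(1).$$
*The last term tends to zero with $\delta$, uniformly in $b$ and in the learners.*

Without consistency, the standard bound is $\sqrt{b/2}$ [9], which is vacuous for $b\ge2$.

We now recall the GJS loss [1]. It has a label weight $\pi\in(0,1)$ and takes predictions $p^{(2)},\dots,p^{(M)}$ on $M-1$ independent views. Let $\bar p$ be their mean, $p^*=\pi e_k+(1-\pi)\bar p$, and $Z=-(1-\pi)\log(1-\pi)$. Then
$$\mathcal L_{\rm GJS}=\frac1Z\Big[\pi D(e_k\|p^*)+\frac{1-\pi}{M-1}\sum_{j=2}^MD(p^{(j)}\|p^*)\Big].$$
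The case $M=2$ is the one-view loss $\mathcal L_{\rm JS}$. The GJS training risk is also averaged over the augmentation.

Let $f^\circ(y,z)=T_y$ be the *ideal predictor*, which ignores the nuisance features. A *class of capacity $b$* is a sequence of finite classes $\mathcal F_d\ni f^\circ$ with $\limsup n^{-1}\log|\mathcal F_d|\le b$. The test error of a predictor is that of its argmax.

**Theorem 4.** *Assume (1).*

*(a) Suppose $T_{yy}>T_{yk}$ for all $k\ne y$. For every $M\ge3$ and every class of capacity $b$, any minimizer $\hat f$ of the GJS training risk satisfies*
$$\limsup\mathbb E[\text{test error of }\hat f]\le C_T\,\frac b{\kappa\log(1/\pi)}+o(1).$$
*Here $C_T$ depends only on $T$. The last term tends to zero with $\pi$, uniformly in $b$, $M$ and the class.*

*For (b) and (c), let the noise be symmetric: $T_{yk}=\eta/(K-1)$ for $k\neq y$, with $0<\eta<1-1/K$.*

*(b) There is a single class of capacity $3\rho^{-2\ell}\log(2K/\eta)$ with the following property. Let $\mathcal L$ be any one-view loss that is invariant under permutations of the classes and has $\mathcal L(1,T_1)<\mathcal L(2,T_1)<\infty$. With probability $1-o(1)$, every minimizer of $\hat R_{\mathcal L}$ has test error $1-1/K+o(1)$.*

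*(c) For each $M\ge3$ and all sufficiently small $\pi$, there is a class of capacity $2\kappa\log(1/\pi)$ on which GJS fails in the same way.*

Part (b) covers cross entropy, mean absolute error, generalized cross entropy, and $\mathcal L_{\rm JS}$ for every $\pi$. On that same class, GJS with two views has arbitrarily small test error once $\pi$ is small. Parts (a) and (c) answer Question II up to a constant factor.

In [1], robustness is proved at the population level as $\pi\to1$, where the consistency term disappears. Theorem 4 concerns the opposite limit, where that term prevents memorization of a finite sample.

## 3 Related Works

The theory of *robust losses* started by Ghosh et al. [2] compares population minimizers. Theorem 4(b) shows that this kind of robustness does not protect against a fixed number of nats per example. Wei et al. [3] prove that *consistency regularization* removes pseudolabel errors under expansion, and Yang et al. [4] compare it with plain augmentation. Their guarantees for deep classifiers need more inputs than a margin-based complexity of the model.

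Closest in spirit is the *law of robustness* of Bubeck and Sellke [5], extended to discontinuous classifiers by von Berg et al. [6]. These works bound the Lipschitz constant or mean margin of a model that fits noise, up to constant or logarithmic factors. They allow any isoperimetric distribution, and we follow their idea of weighing capacity against concentration. For product data and random augmentations, we obtain an exact region, and a dependence on $\log n/\log d$ that their bounds do not have.

Brown et al. [7] and Feldman et al. [8] measure *memorization by mutual information* and bound it with strong data processing inequalities. Applying such an inequality to each example here gives a contraction factor of at least $\rho^2$, whatever $n$ is. Theorem 2(b) shows that the correct factor is $\rho^{2\ell}$. Transitions at integer powers of $d$ are known for kernel methods [10]. Ours holds for all learners. The problem in Theorem 2(b) is also an average-case relative of distance-sensitive Bloom filters [11].

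*Decomposing polynomials into nearly Gaussian pieces* is an idea of Kane [12] and De and Servedio [13]. De, Mossel and Neeman [14] applied it to noise stability, and Herry, Malicet and Poly [15] to limit laws of polynomials in independent variables. Lemmas 1 and 2 below are versions of these results and of the central limit theorems in [16, 17], and we do not claim them as new. Our step is to carry the decomposition through the channel and show that its low-degree part cannot memorize. Proposition 2 combines Shannon's covering argument with the projection argument of Diaconis and Freedman [18].

## 4 Examples

**Which augmentations are equivalent?** By Theorem 1, only $\rho$ matters.

| Augmentation of one coordinate | $\rho$ |
|---|---|
| Keep with probability $c$, otherwise redraw from $\mu$ | $c$ |
| Keep with probability $c$, otherwise mask | $\sqrt c$ |
| Flip a uniform bit with probability $c<1/2$ | $1-2c$ |

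Masking three quarters of the features therefore gives the same trade-off as redrawing half of them, for every nondegenerate $\mu$.

**How large is the price?** Take ten classes and 40% symmetric noise, and redraw half of the features. Given the true class, a label carries about 2.2 bits. The leading term in Theorem 2(a) is about $3.7\log_2(1/\delta)$ bits per example for $\ell=1$. The coefficient rises to $18.7$ for $\ell=2$ and to $78.4$ for $\ell=3$.

## 5 Limitations & Future Directions

We assume independent features and coordinatewise augmentation, which excludes crops and Cutout. Views also preserve the class exactly. The model therefore does not show the harm of a very small $\pi$, or the loss of accuracy for $M>3$ reported in [1].

Proposition 1 is proved by compactness and gives no rate in $d$. The exact region for $n\asymp d^\ell$ remains open.

The learners of Proposition 2 use exhaustive search. Theorem 4 concerns exact minimizers and worst-case classes, and says nothing about the path of gradient descent.

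## 6 Final Remarks

On product data, avoiding the inconsistency observed in [1] has an information cost that no architecture can reduce. The cost is given by a Gaussian problem with correlation $\rho^\ell$. A consistency term makes a model pay this cost before it can profit from fitting noise. For GJS with small label weight, the capacity that can be tolerated grows as $\log(1/\pi)$, and in the worst case no faster.

## A Proofs

We use the following known facts.

- **(F1)** For bounded $h$, $\log\mathbb E_Pe^h=\max_Q\{\mathbb E_Qh-D(Q\|P)\}$.
- **(F2)** If $0\le F\le1$ and $0<\mathbb EF<1$, then $\Phi^{-1}\circ U_rF$ is $\kappa^{-1/2}$-Lipschitz [19].
- **(F3)** If $\gamma(E)>0$, then $G$ can be coupled with a vector $X\in E$ so that $\mathbb E|X-G|^2\le2\log(1/\gamma(E))$ [20].
- **(F4)** If $X\sim Q$ is independent of $G$, then the law $Q'$ of $rX+\sigma G$ satisfies $D(Q'\|\gamma)\le r^2D(Q\|\gamma)$ [21].
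- **(F5)** Among $F:\mathbb R^q\to[0,1]$ of given mean and sets $E$ of given measure, $\int_EU_rF\,d\gamma$ is largest for parallel half-spaces [22]. By majorization, half-spaces then maximize $\mathbb E\,\Theta(U_rF(G))$ at given mean, for every convex $\Theta$.
- **(F6)** For i.i.d. coordinates on a fixed finite alphabet, polynomials of degree at most $j$ satisfy $\|P\|_c\le C_{c,j}\|P\|_2$ for every $c<\infty$, uniformly in $d$ [23].
- **(F7)** Independent $N\times N$ matrices with $0\preceq C_i\preceq cI$ satisfy $\mathbb E\|\sum C_i\|\le(e-1)\|\sum\mathbb EC_i\|+c\log N$ [24].

### A.1 The Limit of an Augmented Classifier

In this subsection $\mathsf z$ takes finitely many values. By the singular value decomposition, there are orthonormal bases $(\phi_a)$ and $(\psi_a)$ of the mean-zero functions of $\mathsf s$ and of $\mathsf z$ with
$$\mathbb E[\phi_a(\mathsf s)\mid\mathsf z]=\rho_a\psi_a(\mathsf z),\qquad0\le\rho_a\le\rho.$$
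If needed, we append an independent letter to $\mathsf z$ so that there are enough $\psi_a$.

A polynomial of *level* $j$ has the form
$$P=\sum p\big((t_1,a_1),\dots,(t_j,a_j)\big)\prod_{i=1}^j\phi_{a_i}(s(t_i)),$$
where the tensor $p$ is symmetric and vanishes unless the $t_i$ are distinct. Then $\mathbb EP^2=j!\|p\|^2$. The levels are orthogonal and together span all functions. The *type* of a monomial is the multiset $\{a_1,\dots,a_j\}$.

Fix a nonprincipal ultrafilter on an infinite set of dimensions. All limits in this subsection are along it. Let $\mathcal H_j$ be the space of $L^2$-bounded sequences of level-$j$ polynomials, modulo those whose norm tends to zero, with inner product $\lim\mathbb E[PQ]$. As an ultraproduct of Hilbert spaces, it is a Hilbert space. By (F6), pointwise products are well defined and continuous.

For $P\in\mathcal H_i$ and $Q\in\mathcal H_j$, let $P\diamond Q$ be the level-$(i+j)$ part of $PQ$. It is obtained by multiplying out and deleting the monomials that repeat a coordinate. This product is commutative, associative and continuous.

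A *site* is a sequence of coordinates $t=(t_d)$. Two sites are identified if they agree along the ultrafilter. A *site element* is an element $\phi_a(s(t))$ of $\mathcal H_1$.

Let $\mathcal R_1\subset\mathcal H_1$ be the orthogonal complement of the site elements. For $j\ge2$, let $\mathcal R_j\subset\mathcal H_j$ be the orthogonal complement of all $Q_1\diamond Q_2$ with factors of positive level. Call the elements of these spaces *regular*.

Since $p$ is symmetric and vanishes on repeated coordinates, $\mathbb E[P\,(Q_1\diamond Q_2)]=j!\langle p,q_1\otimes q_2\rangle$. This gives a criterion:

**(R)** $P\in\mathcal R_1$ if and only if $\max|p|\to0$. For $j\ge2$, $P\in\mathcal R_j$ if and only if every matrix obtained by splitting the slots of $p$ into two nonempty groups has operator norm tending to zero.

In both cases $\max_t\|p(t,\cdot)\|\to0$, where $p(t,\cdot)$ is the slice with one coordinate fixed to $t$.

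**Lemma 1.** *Take finitely many orthonormal regular elements $P_i$ and distinct sites $t_i$. Then $(P_i)$ and $(s(t_i))$ converge jointly, in law and in moments, to independent variables with laws $N(0,1)$ and $\mu$ respectively.*

*Proof.* The means and covariances are correct by orthogonality, and the proposed limit is determined by its moments. It remains to show that a joint cumulant of $k\ge3$ regular or site elements tends to zero when at least one is regular. Repetitions are allowed.

Arrange the slots of their tensors $p_1,\dots,p_k$ in $k$ rows. A joint cumulant of products is the sum, over partitions of the slots that connect all rows, of the product of the cumulants of the blocks [25]. By independence, a block contributes only if all its slots have the same coordinate. It must have at least two slots, and at most one in each row.

Fix the partition and all indices $a$, for which there are boundedly many choices. It is then enough to bound a sum $\sum\prod_ip_i$ with one summation index per block.

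Whenever each index occurs in at least two tensors,
$$\sum\prod_i|p_i|\le\prod_i\|p_i\|.\tag{2}$$
To see this, sum out one index at a time, using $\sum_t\prod_i|c_i(t)|\le\prod_i(\sum_tc_i(t)^2)^{1/2}$ for two or more factors. There are three cases.

*Some block meets a regular row and at least two other rows.* Call them rows 1, 2 and 3. Fix the block's index $t$ and apply (2) to the other indices. The sum is at most
$$C\sum_t\|p_1(t,\cdot)\|\,\|p_2(t,\cdot)\|\,\|p_3(t,\cdot)\|\le C'\max_t\|p_1(t,\cdot)\|\to0.$$

*Some block meets a regular row and a site row.* Only one value of its index contributes, so the same final bound holds.

*Neither happens.* By connectivity, all rows are regular and all blocks are pairs. Take two rows that share a block. Since $k\ge3$, one of them also has a block leading elsewhere. By (R), summing over all indices shared by these two rows gives a tensor whose norm tends to zero. Apply (2) to this tensor and the remaining rows. ∎

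Choose an orthonormal basis of each $\mathcal R_j$, and let $\mathcal B$ be their union. A *basic monomial* is a finite pointwise product
$$\chi=\prod_i\phi_{a_i}(s(t_i))\prod_{P\in\mathcal B}\frac{\mathrm{He}_{k_P}(P)}{\sqrt{k_P!}},$$
where the sites are distinct and $\mathrm{He}_k$ is the monic Hermite polynomial. Its *weight* is the number of sites plus $\sum_Pk_P\deg P$.

**Lemma 2.** *The basic monomials of weight $j$ form an orthonormal basis of $\mathcal H_j$. Each equals the $\diamond$-product of its site elements and of $k_P$ copies of each $P$, divided by $\prod_P\sqrt{k_P!}$.*

*Proof.* The basic monomials are orthonormal by Lemma 1. We use induction on $j$, the case $j=0$ being trivial.

A basic monomial of weight $j$ has degree at most $j$, and its level-$j$ part is the stated $\diamond$-product. It is orthogonal to the basic monomials of smaller weight, which span the lower levels. Hence it equals its level-$j$ part.

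By the definition of $\mathcal R_j$, the induction hypothesis and continuity of $\diamond$, the $\diamond$-products of site elements and elements of $\mathcal B$ span a dense subspace of $\mathcal H_j$. Those that repeat a site vanish. The others are multiples of basic monomials. ∎

The product $\diamond$ adds types, so each $\mathcal R_j$ splits orthogonally by type. From now on, we choose every element of $\mathcal B$ to have a single type.

Let $P\mapsto P'$ replace each $\phi_a(s(t))$ by $\psi_a(z(t))$. This map preserves inner products and $\diamond$, and by (R) it preserves regularity. Extend $\{P':P\in\mathcal B\}$ to bases on the $z$ side and apply Lemma 2 there. It shows that $\chi'$ is the same basic monomial in the $\psi_{a_i}(z(t_i))$ and the $P'$.

Let $r_P$ be the product of the $\rho_a$ over the type of $P$, so that $r_P\le\rho^{\deg P}$. Since $\chi$ has a single type,
$$\mathbb E[\chi\mid z]=r_\chi\chi',\qquad r_\chi=\prod_i\rho_{a_i}\prod_Pr_P^{k_P}.\tag{3}$$

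**Lemma 3.** *Let $f_d(z)\in\Delta^{J-1}$ be arbitrary, and put $u_d(s)=\mathbb E[f_d(z)\mid s]$. There is a countable list $V_d$ of coordinates of $s$ and polynomials of degree below $\ell$ such that*
$$(V_d,u_d)\to\big(V,\ U_rF_V(G^+)\big)\quad\text{in law.}$$
*Here $G^+$ is a standard Gaussian vector of at most countable dimension, independent of $V$. The map $(V,g)\mapsto F_V(g)\in\Delta^{J-1}$ is measurable. The polynomial entries of $V_d$ have standard Gaussian limits.*

*Proof.* The part of $u_d$ above level $j$ has norm at most $\rho^{j+1}$. By Lemma 2, the sequence $(u_d)$ therefore has an $L^2$ expansion in countably many basic monomials. By (3), the coefficient of $\chi$ is $r_\chi\lim\mathbb E[f_d\chi']$. Let $t_1,t_2,\dots$ and $P_1,P_2,\dots$ be the sites and elements of $\mathcal B$ that occur.

By tightness, there are weak limits
$$\big(u_d,(s(t_i)),(P_i)\big)\to(u_\infty,\hat s,G),\qquad\big(f_d,(z(t_i)),(P_i')\big)\to(f_\infty,\hat z,G').$$
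Put $F_0(\hat z,G')=\mathbb E[f_\infty\mid\hat z,G']$, which lies in $\Delta^{J-1}$. By (F6), all relevant moments pass to the limit. Hence
$$u_\infty=\sum_\chi r_\chi\,\mathbb E[F_0\,\chi'(\hat z,G')]\ \chi(\hat s,G),\tag{4}$$
where $\chi$ runs over the basic monomials in the listed sites and elements.

Lemma 1 gives the laws of $(\hat s,G)$ and $(\hat z,G')$. Couple them so that each $(\hat s_i,\hat z_i)$ is a copy of $(\mathsf s,\mathsf z)$, each $(G_i,G_i')$ is Gaussian with correlation $r_{P_i}$, and all pairs are independent. Under this coupling, $\mathbb E[\chi\mid\hat z,G']=r_\chi\chi'$. The $\chi(\hat s,G)$ form an orthonormal basis of $L^2(\hat s,G)$, so (4) says that
$$u_\infty=\mathbb E[F_0(\hat z,G')\mid\hat s,G].$$

Let $V$ consist of $\hat s$ and the $G_i$ with $\deg P_i<\ell$. Let $G^+$ consist of the other $G_i$. For these, $r_{P_i}\le r$. We may therefore generate $G_i'$ by first forming $rG_i+\sigma W_i$, with independent standard Gaussians $W_i$, and then applying a Gaussian channel of correlation $r_{P_i}/r$. The lemma follows with $F_V(g)=\mathbb E[F_0\mid V,\ rG^++\sigma W=g]$. ∎

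### A.2 Proof of Proposition 1

**Two reductions.** First, $\Psi_y$ is unchanged if we allow all measurable $F$ with values in $\Delta^{J-1}$, in finite or countable dimension. Indeed, such an $F$ is an $L^1$ limit of step functions of finitely many coordinates. On each cell, a value in the simplex can be replaced by thin periodic slabs of one-hot values in the same proportions. As the slabs become thinner, $\mathbb EF$ converges and $U_rF$ converges pointwise.

Second, we may assume that $\mathsf z$ is finite if we allow simplex-valued classifiers. Take a fine triangulation of the simplex of laws of $\mathsf s$. Given $\mathsf z$, draw a vertex $\mathsf z^+$ of the cell containing the posterior of $\mathsf s$, so that its mean is that posterior. Then draw $\mathsf s$ from the law $\mathsf z^+$.

This preserves the law of $(\mathsf s,\mathsf z)$ and makes $\mathsf s\to\mathsf z^+\to\mathsf z$ a Markov chain. Replacing $f$ by its conditional law given $z^+$ leaves $u_f$ unchanged. The maximal correlation of $(\mathsf s,\mathsf z^+)$ tends to $\rho$ as the mesh tends to zero. Finally, $\Psi_y$ is continuous in $r<1$, because $\|U_{r'}-U_r\|_{L^2\to L^2}=\sup_j|r'^j-r^j|$.

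**Simple functions.** A *test* is an event $\{s(t)=\text{a given letter}\}$, or an event $\{P(s)\ge c\}$ with $\deg P<\ell$. A function $h(s)$ is *$B$-simple* if $|h|\le B$ and $h$ is determined by the outcomes of at most $B$ tests.

**Lemma 4.** *Fix $y$ and $\tau>0$. There is $B$ such that the following holds for all large $d$. For every simplex-valued $f$, with $u=\mathbb E[f(z)\mid s]$, there are $B$-simple functions $h_1,\dots,h_K$ with*
$$\mathbb E\,e^{\Lambda_{yk}(u)-h_k}\le1\ \text{ for all }k,\qquad\sum_kT_{yk}\mathbb Eh_k+\langle\theta_y,\mathbb Eu\rangle\le\Psi_y+\tau.\tag{5}$$

*Proof.* Suppose not. Then there are $d_1<d_2<\cdots$ and functions $f_{d_B}$ for which no $B$-simple functions satisfy (5). Apply Lemma 3 along these dimensions, and put
$$u_\infty=U_rF_V(G^+),\qquad h_k^*(V)=\log\mathbb E[e^{\Lambda_{yk}(u_\infty)}\mid V].$$
These functions are bounded, and $\mathbb Ee^{\Lambda_{yk}(u_\infty)-h_k^*}=1$. Applying the definition of $\Psi_y$ to each $F_V$ gives
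$$\sum_kT_{yk}\mathbb Eh_k^*+\langle\theta_y,\mathbb Eu_\infty\rangle\le\Psi_y.$$

Approximate $h_k^*+\tau/2$ in $L^1$ by uniformly bounded step functions $H_k$ of finitely many entries of $V$. For a close enough approximation, $(u_\infty,H_k(V))$ satisfies (5) with strict inequalities. The $H_k$ are almost surely continuous at $V$. So $(u_d,H_k(V_d))$ satisfies (5) for infinitely many $d=d_B$. But the functions $H_k(V_d)$ are $B_0$-simple for one fixed $B_0$, a contradiction. ∎

*Proof of Proposition 1.* For each $f$ and $y$, take functions $h^f_{yk}$ from Lemma 4. They can be chosen measurably, since for fixed $d$ they solve closed conditions in a compact finite-dimensional set. Put
$$Y(\mathcal S,f)=\sum_i\big[\Lambda_{y_i\tilde y_i}(u_f(x_i))-h^f_{y_i\tilde y_i}(s_i)\big].$$
If $f$ is independent of $\mathcal S$, then $\mathbb Ee^Y\le1$ by (5). By (F1), under the true joint law,
$$\mathbb EY\le I(\mathcal S;f).\tag{6}$$

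Polynomials of degree below $\ell$ form a space of dimension $O(d^{\ell-1})$, and there are $O(d)$ coordinate tests. Intersections of $B$ tests or their complements therefore have VC dimension $O_B(d^{\ell-1}+\log d)=o(n)$. A $B$-simple function is a bounded combination of at most $2^B$ indicators of such sets. The Vapnik-Chervonenkis theorem gives, for each $(y,k)$,
$$\mathbb E\sup_{h\ B\text{-simple}}\Big|\frac1n\sum_i\mathbf 1\{y_i=y,\tilde y_i=k\}\,h(s_i)-p_yT_{yk}\mathbb Eh\Big|\to0.$$
Combine this with (6) and the second inequality in (5), and let $\tau\to0$. ∎

### A.3 Proof of Proposition 2

Let $\phi$ attain the maximal correlation, and put $\psi=\mathbb E[\phi(\mathsf s)\mid\mathsf z]/\rho$. Both are bounded, with mean zero and variance one, and $\mathbb E[\psi(\mathsf z)\mid\mathsf s]=\rho\phi(\mathsf s)$. With $N=\binom d\ell$, define
$$\bar\phi(s)=N^{-1/2}\Big(\prod_{t\in A}\phi(s(t))\Big)_{|A|=\ell}\in\mathbb R^N,$$
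and define $\bar\psi(z)$ in the same way. Given $s$, the vector $\xi=\bar\psi(z)-r\bar\phi(s)$ has mean zero.

For $w\in\mathbb R^{q\times N}$, let $f_w(y,z)=F_y(w\bar\psi(z))$. Fix $\tau>0$ and draw a codebook of $\lceil e^{(b+\tau)n}\rceil$ independent standard Gaussian matrices $w$.

**Step 1: for every codeword, augmentation acts as Gaussian noise.** Let $\beta_0(w)$ be the bounded-Lipschitz distance between $\gamma$ and the law of $w\bar\psi(z)$ on a fresh view. Let $\beta_1(w)$ be the average over $i$ of the same distance between $N(0,\sigma^2I)$ and the law of $w\xi$ given $s=s_i$.

Take two views $z,z'$ of a random $s$. Each inner product among $\bar\phi(s),\bar\psi(z),\bar\psi(z')$ is a U-statistic of bounded i.i.d. variables. It converges in $L^2$ to the $\ell$-th power of the corresponding one-coordinate mean. Hence $|\xi|^2\to\sigma^2$ and $\langle\xi,\xi'\rangle\to0$.

For Gaussian $w$, the pair $(w\xi,w\xi')$ thus converges in law to two independent $N(0,\sigma^2I)$ vectors. For bounded continuous $h$, the first two moments of $\mathbb E[h(w\xi)\mid s,w]$ then show that it converges in $L^2$ to the Gaussian mean of $h$. By tightness and a finite net of test functions, $\mathbb E\beta_1\to0$. The same argument with two fresh views gives $\mathbb E\beta_0\to0$.

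Let $C_i=\mathrm{Cov}(\bar\psi(z)\mid s_i)$. In the Frobenius norm, $\beta_0$ is $N^{-1/2}$-Lipschitz and $\beta_1$ is $(\|\sum_iC_i\|/n)^{1/2}$-Lipschitz. For a unit vector $c\in\mathbb R^N$, the Efron-Stein and Cauchy-Schwarz inequalities give
$$c^\top C_ic\le C\sum_t\Big(N^{-1/2}\sum_{A\ni t}|c_A|\Big)^2\le C\ell^2/d.$$
Also $\mathbb EC_i\preceq I/N$. By (F7), $\mathbb E\|\sum_iC_i\|=O(n/N+(\log N)/d)\to0$.

So, for training sets of probability $1-o(1)$, Gaussian concentration bounds $\mathbb P_w(\beta_0+\beta_1>\tau)$ by $e^{-\omega(n)}$. By a union bound, with probability $1-o(1)$ all codewords have $\beta_0+\beta_1\le\tau$.

The $\epsilon$-neighborhood of the boundaries of a polyhedral partition has $N(0,\sigma^2I)$-measure $O(\epsilon)$, uniformly over translations, and the same holds for $\gamma$. Smoothing $F_y$ at scale $\sqrt\tau$ therefore gives, for all codewords,
$$\big|\mathbb E_su_{f_w}(y,s)-m_y\big|=O(\sqrt\tau),\qquad\frac1n\sum_i\big|u_{f_w}(x_i)-U_rF_{y_i}(w\bar\phi(s_i))\big|=O(\sqrt\tau).\tag{7}$$

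**Step 2: some codeword has the desired training scores.** Let $\Gamma$ be the Gram matrix of the $\bar\phi(s_i)$. Given $\mathcal S$, the $n\times q$ matrix with rows $w\bar\phi(s_i)$ has the law of $\Gamma^{1/2}g$, where $g$ is standard Gaussian.

Consider instead the tilted law, under which the rows $g_i\sim Q_{y_i\tilde y_i}$ are independent given $\mathcal S$. They have finite second moments because the cost is finite.

Distinct entries in a row of $\Gamma-I$ are orthogonal in $L^2$. Moreover, $\mathbb E\Gamma_{ij}^2=1/N$ for $i\ne j$, and $\mathbb E(\Gamma_{ii}-1)^2\to0$. Since $|\sqrt\lambda-1|\le|\lambda-1|$,
$$\mathbb E\|(\Gamma^{1/2}-I)g\|_F^2\le\mathbb E\|(\Gamma-I)g\|_F^2=O(n^2/N)+o(n)=o(n).$$

The maps $U_rF_y$ are Lipschitz. By the law of large numbers, the following two conditions thus hold with probability $1-o(1)$:

- For each $(y,k)$, the average of $U_rF_y((\Gamma^{1/2}g)_i)$ over the corresponding examples is within $\tau$ of $v_{yk}$.
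- $\sum_i\log\frac{dQ_{y_i\tilde y_i}}{d\gamma}(g_i)\le(b+\tau/2)n$.

For training sets of probability $1-o(1)$, this event has tilted probability at least $1/2$. By the second condition, its standard Gaussian probability is at least $\frac12e^{-(b+\tau/2)n}$. The probability that no codeword satisfies the first condition is then at most $\exp(-\frac12e^{\tau n/2})$.

Together with (7), this gives the claims up to $O(\sqrt\tau)$, with probability $1-o(1)$ over the codebook and $\mathcal S$. Fix a good codebook by averaging, and let $\tau\to0$ slowly. ∎

### A.4 Proof of Theorem 1

By Proposition 2, the triple of every scheme is achievable. The achievable set is convex because mutual information is convex in the learner's kernel. It is closed by a diagonal argument. So it contains the closed convex hull $\mathcal G$ in the theorem.

Conversely, $\mathcal G$ is the epigraph of a nonnegative, lower semicontinuous, convex function of $(m,v)$. It is therefore the intersection of the half-spaces of the form
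$$\sum_yp_y\Big(\langle\theta_y,m_y\rangle+\sum_kT_{yk}\langle\lambda_{yk},v_{yk}\rangle\Big)-b\le c$$
that contain it. Maximizing over the $Q_{yk}$ with (F1) shows that the least valid $c$ is $\sum_yp_y\Psi_y$, for $\Lambda_{yk}(u)=\langle\lambda_{yk},u\rangle$. By Proposition 1, every achievable triple lies in each of these half-spaces.

For $K=2$, the map $F$ is determined by its first component, and $e^{\Lambda_{yk}}$ is convex. By (F5), restricting to half-lines leaves every $\Psi_y$ unchanged, and hence leaves $\mathcal G$ unchanged. ∎

### A.5 Proof of Theorem 2

Write $L=\log(1/\delta)$.

**Lower bound in (a).** By Theorem 1, it suffices to consider mixtures of schemes with mean view error at most $2\delta$. Schemes with view error above $\delta L$ have weight at most $2/L$. So it suffices to bound the cost of one scheme with view error at most $\delta L$.

For $T_{yk}>0$, let $E_{yk}=\{g:(U_rF_y(g))_k\ge1-\delta L^2\}$. Markov's inequality gives $Q_{yk}(E_{yk})\ge1-O(1/L)$. By data processing,
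$$D(Q_{yk}\|\gamma)\ge(1-o(1))\log\frac1{\gamma(E_{yk})}-\log2.$$
For $j\ne k$, we have $(U_rF_y)_k\le\delta L^2$ on $E_{yj}$. By (F2), the squared distance between $E_{yk}$ and $E_{yj}$ is at least
$$4\kappa\,\Phi^{-1}(1-\delta L^2)^2=(8+o(1))\kappa L.$$
Use (F3) to couple vectors $X_k\in E_{yk}$ with a common $G$. Then
$$2\sum_kT_{yk}\log\frac1{\gamma(E_{yk})}\ge\mathbb E\sum_kT_{yk}|X_k-G|^2\ge\frac12\sum_{j,k}T_{yj}T_{yk}\mathbb E|X_j-X_k|^2\ge(4+o(1))\kappa L\big(1-\|T_y\|_2^2\big).$$
Averaging over $y$ gives the lower bound.

**Upper bound in (a).** Take $q=K$ and vectors $c_y\in\Delta^{K-1}$. Put
$$a^2=4\Big(\kappa+\frac1L\Big)\log\frac{KL}\delta,\qquad Q_{yk}=N\big(a(e_k-c_y),\,L^{-1}I\big),\qquad F_y(g)=e_{\arg\max(g+rac_y)}.\tag{8}$$
On a view, the argument of the argmax has law $N(rae_k,(\sigma^2+r^2/L)I)$. The view error is therefore at most
$$K\exp\Big(-\frac{r^2a^2}{4(\sigma^2+r^2/L)}\Big)=\frac\delta L.$$
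Also $D(Q_{yk}\|\gamma)=\frac12a^2|e_k-c_y|^2+O(\log L)$. Choose $c_y=T_y$. Since $\sum_kT_{yk}|e_k-T_y|^2=1-\|T_y\|_2^2$, the cost is $(2\mathfrak g+o(1))\kappa L$.

**Part (b).** For a scheme and $k\ne y$, apply (F1) to the function $\lambda\mathbf 1\{F_y\ne e_y\}$ with $\lambda=\log(1/\varepsilon)$. Together with (F4), this gives
$$\lambda\,v_{yk}(k)\le r^2D(Q_{yk}\|\gamma)+e^\lambda\big(1-m_y(y)\big).$$
Summing with weights $p_yT_{yk}$ gives $\lambda\alpha\eta\le r^2b+(\text{test error})/\varepsilon$. This inequality is affine in $(b,m,v)$, so it holds for all achievable triples.

For the converse, take $q=K$ and $t=\Phi^{-1}(1-\varepsilon/K)$. Let $F_y(g)$ output the first $j\ne y$ with $g_j>t$, and output $y$ if there is none. Put $Q_{yy}=\gamma$, and for $k\ne y$ put
$$Q_{yk}=(1-\alpha')\gamma+\alpha'N\Big(\frac{t+\sqrt t}re_k,\,I\Big),\qquad\alpha'=\frac{\alpha_0}{\Phi(\sqrt t)-\varepsilon}.$$
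Fresh views and views of clean examples are misclassified with probability at most $\varepsilon$. Under the shifted component, a view gets label $k$ with probability at least $\Phi(\sqrt t)-\varepsilon$, so $\alpha\ge\alpha_0$. By convexity of $D$, the cost is at most
$$\frac{\eta\alpha'(t+\sqrt t)^2}{2r^2}=(1+o(1))\,\alpha_0\eta r^{-2}\log(1/\varepsilon).\qquad∎$$

### A.6 Proof of Theorem 3

Write $L=\log(1/\delta)$. We may assume $b\le\kappa L$, since the gap is at most one. Fix $\tau\in(0,1/2)$, and let $\omega$ be a modulus of continuity of $\mathcal L$ in the $\ell_1$ norm.

Round the outputs of $f$ to a finite $\tau$-net $\mathcal N$ of the simplex. This changes each risk by at most $\omega(\tau)$. For a law $u$ on $\mathcal N$ and a point $c\in\mathcal N$, define
$$\mathcal L_k(u)=\sum_{c'}u(c')\mathcal L(k,c'),\qquad a_c(u)=u\{c':\|c'-c\|_1>3\tau\},\qquad a(u)=\min_ca_c(u).$$
Let $u(x)$ be the law of the rounded output on a view of $x$. Bounding the minimum by the average over $c\sim u(x)$ gives
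$$a(u(x))\le\mathbb P\big(\|f(\tilde x)-f(\tilde x')\|_1>\tau\big)\le\tau^{-2}\,\mathbb E\|f(\tilde x)-f(\tilde x')\|_1^2.$$

Put $\lambda=(1-\tau)\kappa L$. Apply Proposition 1 with $J=|\mathcal N|$ and
$$\Lambda_{yk}(u)=\pm\lambda\mathcal L_k(u)-a(u)/\delta,\qquad\langle\theta_y,u\rangle=\mp\lambda\sum_kT_{yk}\mathcal L_k(u).$$
For the rounded predictor, it gives
$$\limsup\ \pm\lambda\,\mathbb E[\hat R_{\mathcal L}-R_{\mathcal L}]\le b+\tau^{-2}+\max_y\Psi_y.\tag{9}$$

To bound $\Psi_y$, fix $F$ and write $U=U_rF(G)$ and $m=\mathbb EF(G)$. We need the expectation of
$$X=\exp\big(\pm\lambda(\mathcal L_k(U)-\mathcal L_k(m))-a(U)/\delta\big)\le e^\lambda.$$
Take $\delta$ so small that $\lambda\delta\le\tau$. Three events cover all outcomes.

1. *$a(U)\ge\lambda\delta$.* Then $X\le1$.

2. *Some $c$ has $a_c(U)<\lambda\delta$ and $a_c(m)\le\tau$.* Both $U$ and $m$ put mass at least $1-\tau$ within $3\tau$ of $c$. So $X\le\exp(\lambda(2\tau+2\omega(3\tau)))$.

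3. *Some $c$ has $a_c(U)<\lambda\delta$ and $a_c(m)>\tau$.* Since $a_c$ is linear, $a_c(U)=U_r(a_c\circ F)(G)$. The set $\{a_c(U)\ge\tau/2\}$ has measure at least $\tau/2$. By (F2), its distance from $E=\{a_c(U)<\lambda\delta\}$ is at least $(1-o(1))\sqrt{2\kappa L}$. By (F3), this distance is at most $\sqrt{2\log(1/\gamma(E))}+\sqrt{2\log(2/\tau)}$. Hence $\gamma(E)\le e^{-(1-o(1))\kappa L}$, uniformly in $F$. For small $\delta$, the union over $c$ has probability at most $e^{-\lambda}$, so it contributes at most $1$ to $\mathbb EX$.

Thus $\Psi_y\le\log3+\lambda(2\tau+2\omega(3\tau))$. By (9), the limiting gap of $f$ is at most
$$\frac b{\kappa L}+\frac{\tau^{-2}+\log3}\lambda+4\tau+4\omega(3\tau).$$
Let $\delta\to0$ and then $\tau\to0$. ∎

### A.7 Proof of Theorem 4

We use Propositions 1 and 2 of [1]. They state that $\mathcal L_{\rm JS}(k,p)\to-\log p_k$ as $\pi\to0$, and that
$$\mathcal L_{\rm GJS}=\mathcal L_{\rm JS}(k,\bar p)+\frac{1-\pi}Z\cdot\frac1{M-1}\sum_{j=2}^MD(p^{(j)}\|\bar p).\tag{10}$$
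Note that $(1-\pi)\pi\le Z\le\pi$. Let $H=\sum_yp_yH(T_y)$. Below, $o_\pi(1)$ denotes a term that vanishes as $\pi\to0$.

**Part (a).** The expected GJS training risk of $f^\circ$ is $H+o_\pi(1)$, and that of $\hat f$ is no larger. Both terms in (10) are nonnegative. By Pinsker's inequality and symmetry among the views,
$$\mathbb E\|p^{(2)}-\bar p\|_1^2=O(\pi),\qquad\mathbb E\|p^{(2)}-p^{(3)}\|_1^2=O(\pi).\tag{11}$$
Here the $p^{(j)}$ are the outputs of $\hat f$ on views of a random training example. The constants depend only on $K$.

Let $T_{\min}$ be the smallest positive entry of $T$, and put $C=(1+\log K)/T_{\min}$. Consider the Lipschitz loss $\mathcal L_C(k,p)=\min(-\log p_k,C)$. Keeping only the first divergence in $\mathcal L_{\rm JS}$ gives
$$\mathcal L_{\rm JS}(k,p)\ge-\log(\pi+p_k)\ge\mathcal L_C(k,p)-\pi e^C.$$
With (10) and (11), this gives $\mathbb E\hat R_{\mathcal L_C}(\hat f)\le H+o_\pi(1)$. Apply Theorem 3 to $\mathcal L_C/C$, with $\delta$ a constant multiple of $\pi$. For small $\pi$,
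$$\limsup\mathbb ER_{\mathcal L_C}(\hat f)\le H+\frac{2Cb}{\kappa\log(1/\pi)}+o_\pi(1).\tag{12}$$

Let $\nu=\min_{k\ne y}(T_{yy}-T_{yk})$. We claim that every $p$ satisfies
$$\sum_kT_{yk}\mathcal L_C(k,p)\ge H(T_y)+\tfrac12\nu^2\,\mathbf 1\{\arg\max p\ne y\}.$$
If $p_k<e^{-C}$ for some $k$ with $T_{yk}>0$, the left side is at least $1+\log K$, and the claim holds. Otherwise the left side equals $H(T_y)+D(T_y\|p)$. A wrong argmax forces $\|T_y-p\|_1\ge\nu$, so the claim follows from Pinsker's inequality. Together with (12), this proves (a) with $C_T=4C/\nu^2$.

**Part (b).** Use the scheme with $q=K$, $F_y(g)=e_{\arg\max g}$ and $Q_{yk}=N(ae_k,I)$, where $r^2a^2=4\log(2K/\eta)$. Its cost is $2r^{-2}\log(2K/\eta)$. Its test error is $1-1/K$, and its view error is at most $Ke^{-r^2a^2/4}=\eta/2$.

Take the class from Proposition 2, replace each output $e_j$ by $T_j$, and add $f^\circ$. All outputs now lie in $\{T_1,\dots,T_K\}$. By permutation invariance, every member satisfies
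$$\hat R_{\mathcal L}(f)=\mathcal L(1,T_1)+\big(\mathcal L(2,T_1)-\mathcal L(1,T_1)\big)\cdot(\text{empirical view error of }f).$$
With probability $1-o(1)$, the empirical view error is $\eta+o(1)$ for $f^\circ$, and at most $\eta/2+o(1)$ for some other member. So $f^\circ$ is not a minimizer. All other members have test error $1-1/K+o(1)$.

**Part (c).** Use scheme (8) with $\delta=\pi$ and each $c_y$ uniform. Its test error is $1-1/K$, and its view error is at most $\pi/\log(1/\pi)$. Its cost is
$$\big(2(1-1/K)+o_\pi(1)\big)\kappa\log(1/\pi),$$
which is below $2\kappa\log(1/\pi)$ for small $\pi$. Build the class as in (b).

When all $M-1$ views of an example receive its given label, the loss is $\mathcal L_{\rm JS}(1,T_1)=-\log(1-\eta)+o_\pi(1)$. In any case the loss is at most $(\log M)/Z$, since the divergence is bounded by the entropy of its weights. With probability $1-o(1)$, some member therefore has training risk at most
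$$-\log(1-\eta)+o_\pi(1)+\frac{(M-1)\pi}{\log(1/\pi)}\cdot\frac{\log M}Z+o(1).$$
The third term is also $o_\pi(1)$. The training risk of $f^\circ$ converges in probability to $H(T_1)+o_\pi(1)$, and $H(T_1)>-\log(1-\eta)$. For small $\pi$, with probability $1-o(1)$, the predictor $f^\circ$ is thus not a minimizer. Every minimizer then has test error $1-1/K+o(1)$. ∎
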